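# The reduced alignment constant: universal rank-two layers in deep nonlinear classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Training tends to give deep networks weight matrices of low rank. In binary classification this is understood for linear layers, which become rank one. We determine what happens to the nonlinear layers of deep bias-free networks with activation $\max(z,\alpha z)$, on every dataset that such a network can classify.

At maximum margin, all but a depth-independent number of layers have nearly the singular values of one explicit $2\times2$ matrix, which depends only on $\alpha$. For ReLU, and for all $\alpha\le1/3$, this matrix is the identity up to scale. At $\alpha=1/3$ there is a phase transition, and above it the collapse is exact: each such layer has two distinct neurons up to scaling, and its activation pattern depends only on the label. The results extend to limits of gradient flow, with bounds that depend on the margin reached. The main tool is a sharp inequality for the action of one layer on a pair of examples.

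## 1 Introduction

The implicit bias of gradient methods is best understood for deep linear classifiers. Gradient flow drives each weight matrix towards rank one, so the *alignment ratio* $\|W\|_2^2/\|W\|_F^2$ tends to $1$ (Ji & Telgarsky, 2019). In experiments on nonlinear networks, the ratio grows but stops short of $1$. Le & Jegelka (2022) call this *reduced alignment*.

Le & Jegelka proved rank-one convergence for linear fully-connected layers at the end of a nonlinear network, and lower bounds on the ratio for linear residual and convolutional layers. Their proofs use a matrix-wise training invariance. They showed that it holds for neurons with a common activation pattern and fails for general ReLU layers, so the nonlinear layers themselves were out of reach. They also asked how low-rank bias relates to margin maximization.

We show that the margin alone determines the spectrum of almost all nonlinear layers. For the activation $\sigma(z)=\max(z,\alpha z)$, these layers behave like

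$$K=\begin{pmatrix}1&-\kappa\\-\kappa&1\end{pmatrix},\qquad \kappa=\frac{\sqrt{(3\alpha-1)_+\,(3-\alpha)}}{1+\alpha}.$$

Their alignment ratio is therefore close to $\frac12+\frac{\kappa}{1+\kappa^2}$, whatever the data and the widths.

| $\alpha$ | $0$ to $1/3$ | $0.4$ | $0.5$ | $\to1$ |
|---|---|---|---|---|
| alignment ratio | $1/2$ | $0.907$ | $0.979$ | $\to1$ |

The difficulty is that layers may be arbitrarily wide, with unknown activation patterns. We handle this by following only two examples, of opposite labels. A suitable function of their features shrinks by a fixed factor at every layer, and layers that nearly attain this factor are rigid.

Our contributions are as follows.

- We prove this inequality with the sharp constant for every $\alpha\in[0,1)$ (Lemma 1). It determines the maximum margin at depth $L$ up to a factor independent of $L$ (Theorem 3).
- We determine the spectrum of all but boundedly many layers of any network whose margin has the optimal order (Theorem 1). This includes ReLU.
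- For $\alpha>1/3$, we prove that at stationary points such layers have rank exactly two, with explicit weight signs and activation patterns (Theorem 2). The data need not be linearly separable, symmetric or nearly orthogonal.

### 1.1 Related works

The closest result is due to Timor et al. (2023). For maximum-margin ReLU networks, they bound the average of $\|W\|_2/\|W\|_F$ from below by $1/\sqrt2-o(1)$ as the depth grows. That bound allows layers of rank one, and also layers with half of their squared norm spread over many small singular values. We exclude both.

Jacot (2023) proves an approximate rank-$k$ structure when the squared parameter norm is $kL+O(1)$ and the Jacobian has rank $k$. For scalar output this requires $k=1$, which is impossible for our classifiers by Theorem 3. Bantzis et al. (2025) obtain approximately rank-one deep layers for the optimal direction of escape from the origin. Like these three works, we distribute a bounded total loss of optimality over many layers.

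Exact low rank is known for two-layer networks on special data: orthogonally separable (Phuong & Lampert, 2021), symmetric and linearly separable (Lyu et al., 2021), or nearly orthogonal (Frei et al., 2023). Theorem 2 also gives a form of neural collapse (Papyan et al., 2020). Deep versions of that phenomenon are studied by Súkeník et al. (2023), with unconstrained features, and by Garrod et al. (2026).

Several ideas in our proofs are classical. Our potential plays the role of an extremal norm for a joint spectral radius (Rota & Strang, 1960). The ReLU case uses the contraction property of Dirichlet forms (Beurling & Deny, 1958). The conclusion that near-optimal paths mostly stay near one steady state is a turnpike argument (McKenzie, 1976).

## 2 Preliminaries and notation

Write $\hat h=h/\|h\|$ and $|h\wedge k|=(\|h\|^2\|k\|^2-\langle h,k\rangle^2)^{1/2}$. A pair $(h,k)$ is *acute* if $\langle h,k\rangle\ge0$, and *obtuse* otherwise. Let $\mathrm{sv}(W)$ be the decreasing sequence of singular values of $W/\|W\|_F$, padded with zeros. An *isometry* is a matrix with orthonormal columns.

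**Neural networks.** Fix $\alpha\in[0,1)$. A network of depth $L\ge2$, with weights $w=(W_1,\dots,W_L)$ and arbitrary widths, computes

$$h_0(x)=x,\qquad h_j(x)=\sigma(W_jh_{j-1}(x)),\qquad \nu(x;w)=W_Lh_{L-1}(x)\in\mathbb R.$$

The dataset $\{(x_i,y_i)\}_{i\le n}$ has $\|x_i\|\le1$ and $y_i=\pm1$, and both labels occur. The *margin* is

$$\gamma(w)=\min_i\frac{y_i\nu(x_i;w)}{\prod_j\|W_j\|_F}.$$

**Definition 1 (Stationary point).** A parameter $w$ with $\gamma(w)>0$ is *stationary* if $w\in\sum_i\beta_iy_i\,\partial_w\nu(x_i;w)$ for some $\beta_i\ge0$, where $\partial$ is the Clarke subdifferential.

This includes all KKT points of the max-margin problem

$$\min\|w\|^2\quad\text{subject to}\quad y_i\nu(x_i;w)\ge1\ \text{ for all } i. \tag{1}$$

It also includes correctly classifying critical points of a decreasing differentiable loss with weight decay.

**The model layer.** With $K$ and $\kappa$ as above, define $\tau\in[0,1)$ by $\kappa=2\tau/(1+\tau^2)$, and put

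$$\rho=2-\Big(\frac{(3\alpha-1)_+}{2\alpha}\Big)^2,\qquad W_*=\frac K{\|K\|_F},\qquad v_+=\frac{(1,-\tau)}{\sqrt{1+\tau^2}},\qquad v_-=\frac{(-\tau,1)}{\sqrt{1+\tau^2}}.$$

Here $\rho=2$ for $\alpha=0$. Claim 1 in Appendix A shows that $\sigma(W_*v_\pm)=\rho^{-1/2}v_\pm$.

**Definition 2 (Margin gap).** If $\gamma(w)>0$, set $\Delta(w)=\max\{0,\log(\rho^{-L/2}/\gamma(w))\}$.

**Definition 3 (Frame).** A *frame* is a two-column isometry whose columns are nonnegative and have disjoint supports.

A frame $A$ satisfies $\sigma(Az)=A\sigma(z)$. It describes a wide layer made of rescaled copies of two neurons.

## 3 Structural lemma: a sharp inequality for pairs

Let $p=(1+\alpha)/2$ and $q=(1-\alpha)/2$.

**Definition 4 (Pair potential).**

$$U(h,k)=\begin{cases}|h\wedge k|&\text{if $(h,k)$ is acute},\\[2pt] \big(p\|h\|\|k\|-q|h\wedge k|\big)/\alpha&\text{if $(h,k)$ is obtuse}.\end{cases}$$

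For $\alpha=0$ we consider only acute pairs. This suffices, since ReLU features are nonnegative.

**Lemma 1 (Pair inequality).** For every matrix $W$ and every pair $(h,k)$,

$$U(\sigma(Wh),\sigma(Wk))\le\frac{\|W\|_F^2}{\rho}\,U(h,k).$$

Equality holds for $(W_*,v_+,v_-)$.

Call the logarithm of the ratio of the right side to the left side the *deficit* of $W$ on $(h,k)$.

**Lemma 2 (Total deficit).** Let $\gamma(w)>0$, and fix two examples with opposite labels. Let $\delta_j$ be the deficit of $W_j$ on their features. Then

$$\sum_{j=2}^{L-1}\delta_j\le2\Delta(w)+C_\alpha,$$

where $C_\alpha$ depends only on $\alpha$, and $C_0=\log2$.

**Lemma 3 (Rigidity).** Let $\alpha>1/3$. For every $\varepsilon>0$ there is $\delta>0$, independent of all dimensions, with the following property. If $\|W\|_F=1$ and $W$ has deficit at most $\delta$ on $(h,k)$, then there are an isometry $A'$ and a frame $A$ such that

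$$\|W-AW_*A'^\top\|_F\le\varepsilon.$$

Moreover, the directions of $h,k,\sigma(Wh),\sigma(Wk)$ are within $\varepsilon$ of $A'v_+,A'v_-,Av_+,Av_-$, respectively.

**Proof sketch.** When a pair stays acute, the layer acts on it like a linear map of no larger Frobenius norm. Such a map multiplies areas by at most $\|W\|_F^2/2$. For obtuse pairs, convexity bounds the new potential by a sum over neurons, and each term is a Rayleigh quotient. What remains is a scalar inequality in the angle of the pair. Its equality point moves away from the right angle exactly when $\alpha>1/3$. Appendices A and B give the proofs.

## 4 Main theorems: universal rank-two layers

### 4.1 The spectrum

**Theorem 1 (Reduced alignment).** For every $\alpha\in[0,1)$ and $\varepsilon>0$ there is $C=C(\alpha,\varepsilon)$ such that the following holds. For any dataset, depth and widths, and any $w$ with $\gamma(w)>0$, all but at most $C(1+\Delta(w))$ layers satisfy

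$$\left\|\mathrm{sv}(W_j)-\frac{(1+\kappa,\ 1-\kappa,\ 0,\dots)}{\sqrt{2(1+\kappa^2)}}\right\|\le\varepsilon.$$

For ReLU, more precisely,

$$\sum_{j=2}^{L-1}\Big\|\mathrm{sv}(W_j)-\tfrac1{\sqrt2}(1,1,0,\dots)\Big\|^2\le8\Delta(w)+3.$$

**Significance of Theorem 1.** The bound is two-sided. A deep nonlinear classifier with near-optimal margin must have nearly low-rank layers, and it also cannot have full alignment. Stationarity is not assumed, so the statement applies to any training algorithm at any time.

### 4.2 Exact collapse

**Theorem 2 (Two neurons per layer).** For every $\alpha\in(1/3,1)$ and $\varepsilon>0$ there is $C=C(\alpha,\varepsilon)$ such that the following holds for any dataset, depth and widths. If $w$ is stationary, then for all but at most $C(1+\Delta(w))^2$ layers $j$ there are frames $A_{j-1},A_j$ and a $2\times2$ matrix $B_j$ such that:

1. *(Weights)* We have the exact factorization $W_j/\|W_j\|_F=A_jB_jA_{j-1}^\top$, with $\|B_j-W_*\|_F\le\varepsilon$.
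2. *(Activations)* On every example $x_i$, the neurons in the support of the first column of $A_j$ have preactivations of sign $y_i$. Those in the support of the second have sign $-y_i$.
3. *(Features)* For every $i$, $\|\hat h_j(x_i)-A_jv_{y_i}\|\le\varepsilon$.

**Significance of Theorem 2.** For small $\varepsilon$, each such layer has rank exactly two. Its nonzero neurons form two groups. Weights between corresponding groups of consecutive layers are positive, and weights between opposite groups are negative. Within each group the neurons share an activation pattern, which is the hypothesis of the submatrix invariance of Le & Jegelka (2022).

The proofs use only the inputs to the stack of layers and the stationarity equations of those layers. Both theorems therefore also apply to a nonlinear stack placed after an arbitrary network, with the normalized outputs of that network as data.

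### 4.3 Proof sketch of Theorem 2

Fix two reference examples with opposite labels. By Lemmas 2 and 3, the network consists of long runs of layers close to $W_*$, separated by few exceptions. In a run, the rays through $v_\pm$ attract nearby features, and every example must reach the ray of its class. Backpropagated signals contract in the opposite direction.

In the middle of a run, every nonzero neuron, however small, therefore satisfies nearly the same planar fixed-point equation. That equation has two unit solutions, both away from the kinks of $\sigma$. Hence only two activation patterns occur. Neurons with the same pattern solve one exact eigenvector equation, and its eigenspace is a line. Appendix C gives the details.

## 5 Consequences: maximum margin and gradient flow

**Theorem 3 (Maximum margin at depth $L$).** Suppose some network of depth $L_0$ has margin $\gamma_0>0$. Consider an architecture of depth $L>L_0$ whose first $L_0-1$ hidden layers are at least as wide as in that network, and whose other hidden layers have width at least two. Then

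$$\tfrac12\gamma_0\,\rho^{-L/2}\le\max_w\gamma(w)\le C'_\alpha\,\rho^{-L/2},$$

where $C'_\alpha$ depends only on $\alpha$.

**Corollary 1.** In this setting, every solution of (1) has $\Delta\le\log(2/\gamma_0)$. Thus Theorem 1, and Theorem 2 when $\alpha>1/3$, hold for it with a number of exceptional layers independent of the depth and widths.

Now let $\ell$ be the exponential or logistic loss, let $\mathcal R(w)=\frac1n\sum_i\ell(y_i\nu(x_i;w))$, and consider gradient flow $\dot w\in-\partial\mathcal R(w)$. Define the smoothed margin

$$\tilde\gamma(w)=\frac{\ell^{-1}(n\mathcal R(w))}{(\|w\|^2/L)^{L/2}}.$$

**Corollary 2.** Suppose that $\tilde\gamma(w(t_0))\ge e^{-\Delta_0}\rho^{-L/2}$ for some $t_0$ and some $\Delta_0\ge0$. Then Theorem 1 holds at every time $t\ge t_0$, with $\Delta_0$ in place of $\Delta$. If $\alpha>1/3$, Theorem 2 holds in the same way for the limit of $w(t)/\|w(t)\|$.

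In the setting of Theorem 3, the hypothesis holds with $\Delta_0=\log(4/\gamma_0)$ on a nonempty open set of initializations, at every depth.

**Significance.** Gradient flow need not find a global or even a local optimum. Theorem 1 describes most layers when the margin is within a factor $e^{cL}$ of optimal, for a small $c>0$. Theorem 2 does so within a factor $e^{c\sqrt L}$.

Some condition is necessary. For $\alpha>0$, networks of width one separate two antipodal points. The best of them, with equal layer norms, is stationary and has rank one, also after padding with zero neurons.

## 6 Concluding remarks and future directions

In deep bias-free classifiers with near-optimal margin, the alignment ratio of almost every layer is fixed by the activation function. For $\alpha>1/3$, stationarity turns this approximate structure into an exact one.

We do not prove exact rank two for $\alpha\le1/3$, including ReLU. In that range Lemma 1 has a continuum of equality cases, and the contraction used in Theorem 2 is lost. We also do not prove that gradient flow from standard random initialization reaches a small margin gap. These are the two main questions left open.

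## A Proof of Lemma 1

We use $p+q=1$ and $p-q=p^2-q^2=\alpha$. Define

$$\Lambda(s)=p+\sqrt{p^2-\alpha s^2},\qquad s_*=\min\{1,2q/p\}=\sqrt{1-\kappa^2},\qquad\lambda=\Lambda(s_*).$$

For unit vectors $h,k$ with $|h\wedge k|=s$, the top eigenvalue of $hh^\top+\alpha kk^\top$ is $\Lambda(s)\ge1$. It exceeds the other eigenvalues by at least $2q$.

**Claim 1.** We have

$$K=v_+v_+^\top+v_-v_-^\top,\qquad\sigma(Kv_\pm)=\lambda v_\pm,\qquad\|K\|_F^2=\rho\lambda^2,\qquad\tau\le\alpha.$$

If $\alpha>0$, then $\rho\Lambda(s)/2\le(p-qs)/\alpha$ on $[0,1]$, with equality only at $s_*$.

*Proof.* The first identity is immediate. For $\alpha>0$, the function $\phi(s)=(p-qs)/\alpha-\rho\Lambda(s)/2$ is strictly convex, and

$$\phi'(s)=-\frac q\alpha+\frac{\rho\alpha s}{2\sqrt{p^2-\alpha s^2}}.$$

If $\alpha\le1/3$, then $K=I$, $\tau=0$ and $\lambda=1$, which gives the identities. Also $\phi(1)=0$ and $\phi'(1)=\alpha/q-q/\alpha\le0$, which gives the inequality.

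If $\alpha>1/3$, then

$$\rho=\frac{\alpha-q^2}{\alpha^2},\qquad\sqrt{p^2-\alpha s_*^2}=\frac{\alpha-q^2}p,\qquad\lambda=\frac{2\alpha}p>1.$$

Substitution gives $\phi(s_*)=\phi'(s_*)=0$ and $\|K\|_F^2=4-2s_*^2=\rho\lambda^2$. Since $s_*=(1-\tau^2)/(1+\tau^2)$,

$$K(1,-\tau)^\top=\big(2-s_*,\,-\tau(2+s_*)\big)^\top=\tfrac2p(\alpha,-\tau)^\top.$$

Hence $\sigma(Kv_+)=\lambda v_+$, and $v_-$ is symmetric. Finally, $\alpha^2-\tau^2=(1-\alpha)^3/(3-\alpha)>0$. ∎

*Proof of Lemma 1.* By homogeneity, assume $\|W\|_F=\|h\|=\|k\|=1$. The case $h=k$ is trivial, so exclude it. Put

$$c=\langle h,k\rangle,\quad s=|h\wedge k|,\quad h'=\sigma(Wh),\quad k'=\sigma(Wk),\quad U'=U(h',k').$$

For a row $a$ of $W$, write $z=(\langle a,h\rangle,\langle a,k\rangle)$. Call the row *mixed* if $z_1z_2<0$. Sums below run over rows.

**A linear comparison.** Suppose $s>0$. The vector in $\operatorname{span}(h,k)$ with inner products $z$ has squared norm

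$$\mathcal E(z)=(z_1^2+z_2^2-2cz_1z_2)/s^2.$$

Let $T$ be the matrix with rows in this span such that $Th=h'$ and $Tk=k'$. Let $t_1,t_2$ be its two largest singular values. Write $z=z^+-z^-$ and $c_-=\max(-c,0)$. The bilinear form of $\mathcal E$ satisfies

$$\mathcal E(\sigma(z),z-\sigma(z))=(1-\alpha)\Big(\alpha\,\mathcal E(z^-)+\frac{c\,|z_1z_2|}{s^2}\mathbf 1_{\rm mixed}\Big)\ge-\frac{c_-}{s^2}\|a\|^2.$$

Summing gives $\langle T,W-T\rangle\ge-c_-/s^2$. Therefore

$$\|W-T\|_F^2\le1-t_1^2-t_2^2+2c_-/s^2,\qquad|h'\wedge k'|=t_1t_2\,s. \tag{2}$$

**A convex comparison.** Suppose $\alpha>0$. Put

$$P=\tfrac12(\|h'\|^2+\|k'\|^2),\qquad R=-\langle h',k'\rangle,\qquad S=\Big(pP-q\sqrt{P^2-R_+^2}\Big)/\alpha.$$

If $(h',k')$ is acute, then $U'\le\|h'\|\|k'\|\le P=S$. If it is obtuse, write $\|h'\|\|k'\|=\vartheta R+(1-\vartheta)P$ with $\vartheta\in[0,1]$. Convexity of $g\mapsto pg-q\sqrt{g^2-R^2}$ gives

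$$U'\le\vartheta\,pR/\alpha+(1-\vartheta)S. \tag{3}$$

Both $P$ and $R$ are sums of row contributions $P_a,R_a$. On the cone $|R|\le P$, the function $S$ is convex and positively homogeneous. Hence $S\le\sum S_a$, where $S_a$ is its value at $(P_a,R_a)$.

A row that is not mixed has $R_a\le0$ and $S_a\le\|z\|^2/2$. A row with $z_1>0>z_2$ has

$$R_a=\alpha|z_1z_2|,\qquad S_a=\frac{p(z_1^2+\alpha^2z_2^2)-q|z_1^2-\alpha^2z_2^2|}{2\alpha}\le\frac{z_1^2+\alpha z_2^2}2. \tag{4}$$

The opposite sign pattern is symmetric. In particular, $U'\le\frac12\sum\|z\|^2$.

**Case 1: both pairs are acute.** By (2), $t_1t_2\le1/2$. Thus $U'\le s/2\le U(h,k)/\rho$. This completes the proof for $\alpha=0$.

**Case 2: the input is acute and the output is obtuse.** Replace each row $a$ with $z_1,z_2\le0$ by $-\alpha a$. This preserves the Gram matrix of $h',k'$ and does not increase $\|W\|_F$. Afterwards,

$$\sum z_1z_2\le\sum\sigma(z_1)\sigma(z_2)<0.$$

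Hence $\sum\|z\|^2\le s^2\sum\mathcal E(z)\le s^2$, and $U'\le s^2/2\le U(h,k)/2$.

**Case 3: the input is obtuse.** A row that is not mixed has $\|z\|^2\le\|a\|^2$. This follows from $\mathcal E(z)\le\|a\|^2$ if $s>0$, and from $z=0$ if $s=0$. So $S_a\le\|a\|^2/2$ for such rows. For mixed rows, (4) gives $S_a\le\Lambda(s)\|a\|^2/2$. Therefore $S\le\Lambda(s)/2$.

Mixed rows also satisfy $|z_1z_2|\le(z_1-z_2)^2/4\le(1+|c|)\|a\|^2/2$. Since $p^2>\alpha$,

$$pR/\alpha\le\tfrac12\big(p+\sqrt{p^2-p^2s^2}\big)\le\Lambda(s)/2, \tag{5}$$

and the last inequality is strict when $s>0$. By Claim 1,

$$U'\le\Lambda(s)/2\le(p-qs)/(\alpha\rho)=U(h,k)/\rho. \tag{6}$$

The equality case follows from $\sigma(W_*v_\pm)=\rho^{-1/2}v_\pm$. ∎

## B Proofs of Lemma 2, Lemma 3 and Theorem 1

From now on, normalize every layer to $\|W_j\|_F=1$. Put $M_\alpha=p/\alpha$ for $\alpha>0$, and $M_0=1$. The definition of $U$ gives

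$$U(h,k)\le M_\alpha\|h\|\|k\|,\qquad\text{and}\qquad U(h,k)\ge\|h\|\|k\|\ \text{ for obtuse pairs}. \tag{7}$$

*Proof of Lemma 2.* Let $U_j$ be the potential of the two feature vectors at layer $j$. Then $U_1\le M_\alpha$.

Let $(h,k)$ be the pair at layer $L-1$, so that $W_Lh\ge\gamma$ and $W_Lk\le-\gamma$. If it is obtuse, (7) gives $U_{L-1}\ge\gamma^2$. If it is acute, then $s=|\hat h\wedge\hat k|>0$. For $z=(W_L\hat h,W_L\hat k)$ we get $1\ge\mathcal E(z)\ge2|z_1z_2|/s^2$. Thus $s\ge2|z_1z_2|$ and $U_{L-1}\ge2\gamma^2$.

The lemma now follows from

$$\sum_{j=2}^{L-1}\delta_j=\log(U_1/U_{L-1})-(L-2)\log\rho.\qquad∎$$

*Proof of Lemma 3.* Take any sequence of triples $(W,h,k)$, normalized as in Appendix A, whose deficits tend to zero. Their dimensions may vary.

Since $\rho<2$, Cases 1 and 2 are eventually excluded. Both inequalities in (6) become tight, so $s\to s_*>0$ and $U'\to\lambda/2$. By (5), $pR/\alpha$ stays a fixed amount below $\lambda/2$. Then (3), or its acute counterpart, forces

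$$S\to\lambda/2,\qquad P-\|h'\|\|k'\|=\tfrac12(\|h'\|-\|k'\|)^2\to0.$$

Let $e_+$ be the unit top eigenvector of $hh^\top+\alpha kk^\top$ with $\langle e_+,h\rangle>0$. Let $e_-$ be its image under the reflection exchanging $h$ and $k$. Then

$$\langle e_+,h\rangle\ge-\langle e_+,k\rangle>0.$$

The positivity is the Perron–Frobenius theorem for $\left(\begin{smallmatrix}1&\alpha|c|\\|c|&\alpha\end{smallmatrix}\right)$. The first inequality holds because otherwise $e_-$ would have a larger Rayleigh quotient than $e_+$. Since $\Lambda(s)\ge1$, it follows that $\langle e_+,h\rangle\ge1/\sqrt2$.

The nonnegative numbers $\Lambda(s)\|a\|^2/2-S_a$ have sum tending to zero. We claim that each is at least a fixed positive multiple of $\operatorname{dist}(a,\mathbb R_+e_+\cup\mathbb R_+e_-)^2$.

- For rows that are not mixed, this follows from $\lambda>1$.
- For a row with $z_1>0>z_2$, (4) and the spectral gap control the distance to $\mathbb Re_+$. This also controls the distance to $\mathbb R_+e_+$, because $\langle a,h\rangle>0$ and $\langle e_+,h\rangle\ge1/\sqrt2$.
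- The remaining rows are symmetric.

Therefore $W=b_+e_+^\top+b_-e_-^\top+o(1)$ in Frobenius norm, where $b_\pm$ are nonnegative with disjoint supports. Moreover,

$$\|h'\|^2-\|k'\|^2=(\|b_+\|^2-\|b_-\|^2)\big(\langle e_+,h\rangle^2-\alpha^2\langle e_+,k\rangle^2\big)+o(1).$$

The last factor is at least $(1-\alpha^2)/2$, so $\|b_\pm\|^2\to1/2$.

Apply this argument to $(W_*,v_+,v_-)$, whose deficit is zero. It shows that the rows of $W_*$ are the vectors $e_\pm/\sqrt2$ of the pair $(v_+,v_-)$. Up to isometry, the configuration $(h,k,e_+,e_-)$ depends only on $s$, and continuously so.

Choose an isometry $A'$ with $A'v_+=h+o(1)$ and $A'v_-=k+o(1)$, and put $A=(\hat b_+,\hat b_-)$. Then $W=AW_*A'^\top+o(1)$. The claim about the outputs follows from $\sigma(AW_*v_\pm)=\rho^{-1/2}Av_\pm$. ∎

*Proof of Theorem 1.* Fix two examples with opposite labels. For each $\delta>0$, Lemma 2 shows that at most $(2\Delta+C_\alpha)/\delta$ layers have deficit above $\delta$. Singular values are $1$-Lipschitz in Frobenius norm, so Lemma 3 settles the case $\alpha>1/3$.

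Let $0<\alpha\le1/3$, and suppose that $\delta_j,\delta_{j+1}\to0$. By (6) and Claim 1, the input and output pairs of layer $j$ are each acute or asymptotically orthogonal. For both pairs, the potential is thus $(1+o(1))$ times the area. In (2) we get $t_1t_2\to1/2$ and $c_-/s^2\to0$. Hence $t_1,t_2\to1/\sqrt2$ and $\|W_j-T\|_F\to0$, as required.

For $\alpha=0$ we have $t_1t_2=e^{-\delta_j}/2$ and $t_1^2+t_2^2\le1$. By (2),

$$\|W_j-T\|_F^2\le1-e^{-\delta_j}\le\delta_j,\qquad\big\|(t_1,t_2)-\tfrac1{\sqrt2}(1,1)\big\|^2\le2-2e^{-\delta_j/2}\le\delta_j.$$

So the $j$-th term of the sum in the theorem is at most $4\delta_j$. Lemma 2 bounds the sum by $8\Delta+4\log2$. ∎

## C Proof of Theorem 2

Fix $\alpha\in(1/3,1)$. In this appendix, $C$ and the constants in $O(\cdot)$ depend only on $\alpha$.

**Stationarity equations.** A choice of *gates* for an example consists of diagonal matrices $D_j$, with entries in $\{\alpha,1\}$, such that $h_j=D_jW_jh_{j-1}$. Given gates, define the backpropagated signals

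$$g_L=1/\nu(x;w),\qquad g_j=D_jW_{j+1}^\top g_{j+1}.$$

Near $w$, the output is a continuous selection of the polynomials given by these choices. Its Clarke subdifferential lies in the convex hull of their gradients. List each example once for each choice of gates. Stationarity then gives

$$W_j=\sum_i\mu_i\,g_{j,i}\,h_{j-1,i}^\top,\qquad\mu_i\ge0. \tag{8}$$

Taking the inner product with $W_j$ shows that $\|W_j\|_F^2=\sum_i\mu_i$ for all $j$. Our normalization is therefore a common rescaling. It preserves the form of (8) and gives $\sum_i\mu_i=1$.

Put $u_j=\|h_j\|W_{j+1}^\top g_{j+1}$. Then

$$\langle u_j,\hat h_j\rangle=1,\qquad\|h_j\|g_j=D_ju_j,\qquad u_{j-1}=\frac{\|h_{j-1}\|}{\|h_j\|}(D_jW_j)^\top u_j. \tag{9}$$

Let $D_+=\operatorname{diag}(1,\alpha)$ and $J=\sqrt\rho\,D_+W_*=D_+K/\lambda$. By Claim 1, $Jv_+=v_+$. The other eigenvalue is $\theta_0=\det J=q^2/\alpha\in(0,1)$. The left eigenvector for the eigenvalue $1$ is

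$$\omega=\frac2{\rho\lambda}D_+^{-1}v_+.$$

It satisfies $\langle\omega,v_+\rangle=1$, since $\lambda D_+^{-1}v_+=Kv_+$ and $\langle v_+,Kv_+\rangle=1+\kappa^2=\rho\lambda^2/2$. Put $\theta=(1+\theta_0)/2$.

**Lemma 4 (Propagation).** Let $\eta>0$ be small enough. Let $A_{j_0}$ be an isometry and $A_{j_0+1},\dots,A_{j_1}$ be frames, with

$$\|W_j-A_jW_*A_{j-1}^\top\|_F\le\eta^2\qquad(j_0<j\le j_1).$$

Suppose an example satisfies $\|\hat h_{j_0}-A_{j_0}v_+\|\le\eta$. Then, for any gates and all $j_0\le j\le j_1$,

$$\|\hat h_j-A_jv_+\|\le C\eta,\qquad\|u_j-A_j\omega\|\le C\eta+C\theta^{j_1-j}\|u_{j_1}\|.$$

For $j>j_0$ we also have $D_jA_j=A_jD_+ +O(\eta^2)$ and $\|h_j\|/\|h_{j-1}\|=\rho^{-1/2}+O(\eta)$. The symmetric statement holds for $v_-$.

*Proof.* Suppose $\hat h_{j-1}=A_{j-1}v_++O(\eta)$. The entries of $W_*v_+$ are nonzero, with signs $(+,-)$. So a neuron can have a different gate from that prescribed by $D_+$ only if its entry in $A_j$ is at most $C$ times the norm of its row in $W_j-A_jW_*A_{j-1}^\top$. Summing squares gives $D_jA_j=A_jD_++O(\eta^2)$. Hence

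$$\sqrt\rho\,D_jW_j=A_jJA_{j-1}^\top+O(\eta^2). \tag{10}$$

Let $v',\omega'$ be right and left eigenvectors of $J$ for $\theta_0$. For a vector $h$ at layer $j$, put

$$\xi(h)=\omega^\top A_j^\top h,\qquad r(h)=|\omega'^\top A_j^\top h|+\|h-A_jA_j^\top h\|.$$

Then $r(h)$ is comparable to $\|h-\xi(h)A_jv_+\|$. The map $A_jJA_{j-1}^\top$ preserves $\xi$ and multiplies $r$ by at most $\theta_0$.

Initially $r\le C_1\eta\,\xi$ for a constant $C_1$. By (10), the ratio $r/\xi$ at the next layer is at most $\theta_0C_1\eta+O(\eta^2)\le C_1\eta$. Induction proves the assertions about features, norms and gates.

For the backward signals, put $r_j^*=|v'^\top A_j^\top u_j|+\|u_j-A_jA_j^\top u_j\|$. The first identity in (9) gives $v_+^\top A_j^\top u_j=1+O(\eta\|u_j\|)$. For small $\eta$ this implies

$$\|u_j-A_j\omega\|\le C(r_j^*+\eta).$$

By (9) and (10),

$$r_{j-1}^*\le\theta_0r_j^*+C\eta\|u_j\|\le\theta r_j^*+C\eta.$$

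Iterating proves the bound on $u_j$. ∎

*Proof of Theorem 2.* Choose $\eta$ small in terms of $\alpha$ and $\varepsilon$. Take $\delta$ from Lemma 3 with tolerance $\eta^3$. Call a layer $2\le j\le L-1$ *good* for a pair of oppositely labelled examples if its deficit on them is at most $\delta$, and *bad* otherwise. By Lemma 2, each pair has at most $N=\lceil(2\Delta+C_\alpha)/\delta\rceil$ bad layers.

For consecutive good layers, the output frame of the first and the input isometry of the second differ by $O(\eta^3)$. Indeed, they nearly agree on the independent vectors $v_\pm$. So every run of good layers supplies matrices $A_j$ as in Lemma 4.

Fix a positive reference example $x_+$ and a negative one $x_-$. Their good layers form at most $N+1$ maximal runs. Fix one run, with frames $A_j$ and last layer $j_1$. We will discard $O_{\alpha,\varepsilon}(1+\Delta)$ layers at its two ends and prove the conclusions for the rest. This gives the stated count.

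**Step 1: all features reach their rays.** Let $x_i$ be positive. One of the first $N+1$ layers of the run is also good for $(x_i,x_-)$. Let $\tilde A$ be the frame that this pair gives at that layer $j$. Both $\tilde Av_-$ and $A_jv_-$ are within $\eta^3$ of $\hat h_j(x_-)$.

Since $\tau>0$, the two columns of any frame $A$ are fixed multiples of the negative and positive parts of $Av_-$. Thus $\tilde A=A_j+O(\eta^3)$, and Lemma 4 applies to $x_i$ from this layer on. Negative examples are treated using $x_+$. After discarding the first $N+1$ layers,

$$\hat h_{j,i}=A_jv_{y_i}+O(\eta)\quad\text{for all }i. \tag{11}$$

**Step 2: all backward signals reach their rays.** We first show that

$$\log\|u_{j_1,i}\|=O(1+N+\Delta). \tag{12}$$

Pair $x_i$ with the reference example of the other label. Write $h_j,k_j$ for their features and $U_j$ for their potential. By (11), the pair is obtuse at layer $j_1$. It is also obtuse after every good layer. Split the layers $j_1+1,\dots,L-1$ into maximal good and bad runs for this pair. There are at most $2N+1$ runs.

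Going backwards across a good run, $\|u\|$ grows by at most a factor $C$. This follows from Lemma 4 and $\|u\|\ge1$.

Across a bad run $a+1,\dots,b$, (9) bounds the growth factor by $\|h_a\|/\|h_b\|$. Feature norms do not increase with depth, so (7) gives

$$\frac{\|h_a\|}{\|h_b\|}\le\frac{\|h_a\|\|k_a\|}{\|h_b\|\|k_b\|}\le M_\alpha\frac{U_a}{U_b}=M_\alpha\,\rho^{b-a}\exp\Big(\sum_{a<j\le b}\delta_j\Big).$$

To start the backward bound, let $a$ be the last good layer after $j_1$, or $a=j_1$ if there is none. Then $L-a\le N+1$ and

$$\|u_a\|\le\frac{\|h_a\|}{\gamma}\le\frac{\|h_a\|\|k_a\|}{\gamma^2}\le\frac{U_a}{\gamma^2}\le M_\alpha\,\rho^{N+2}e^{2\Delta}.$$

Multiplying these bounds and using Lemma 2 proves (12).

Now discard enough layers at the end of the run that $\theta^{j_1-j}\|u_{j_1,i}\|\le\eta$ for all $i$. This removes $O_{\alpha,\varepsilon}(1+\Delta)$ layers. On the remaining ones, Lemma 4 and (9) give

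$$\|h_{j,i}\|\,g_{j,i}=\frac2{\rho\lambda}A_jv_{y_i}+O(\eta). \tag{13}$$

Below, $j-1$, $j$ and $j+1$ all lie in this remaining part.

Let $m_\pm$ be the total $\mu$-weight of each class. Substituting (11) and (13) in (8) gives

$$K=2\big(m_+v_+v_+^\top+m_-v_-v_-^\top\big)+O(\eta).$$

By Claim 1, $m_\pm=\frac12+O(\eta)$.

**Step 3: there are only two activation patterns.** Take a neuron of layer $j$, with incoming weights $a$, outgoing weights $o$, and gate $d_i$ on index $i$. The corresponding row and column of (8) read

$$o=Fa,\qquad a=F^\top o,\qquad F=\sum_i\mu_id_i\,g_{j+1,i}h_{j-1,i}^\top. \tag{14}$$

Let $d_\pm\in[\alpha,1]$ be the $\mu$-averages of the gates over the two classes. By (11) and (13),

$$F=A_{j+1}GA_{j-1}^\top+O(\eta),\qquad G=\lambda^{-1}\big(d_+v_+v_+^\top+d_-v_-v_-^\top\big). \tag{15}$$

The error does not depend on the norm of the neuron.

Suppose $a\ne0$, and put $e=A_{j-1}^\top\hat a$. From $F^\top F\hat a=\hat a$ we obtain $\hat a=A_{j-1}e+O(\eta)$ and $G^2e=e+O(\eta)$. Since $G$ is positive semidefinite, $Ge=e+O(\eta)$.

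Averaging $d_i\langle\hat a,\hat h_{j-1,i}\rangle=\sigma(\langle\hat a,\hat h_{j-1,i}\rangle)$ over each class gives $d_\pm\langle e,v_\pm\rangle=\sigma(\langle e,v_\pm\rangle)+O(\eta)$. Thus, up to $O(\eta)$, the vector $e$ is a unit solution of

$$\lambda e=\sigma(\langle e,v_+\rangle)\,v_++\sigma(\langle e,v_-\rangle)\,v_-. \tag{16}$$

We now solve (16) exactly. Write $z_\pm=\langle e,v_\pm\rangle$.

- If $z_+z_-\ge0$, pairing with $v_++v_-$ gives $\lambda(z_++z_-)=d(1-\kappa)(z_++z_-)$ for some $d\in\{\alpha,1\}$. Since $\lambda>1$, this forces $e=0$.
- If $z_+>0>z_-$, then $e$ is a top eigenvector of $v_+v_+^\top+\alpha v_-v_-^\top$. The only unit solution is the normalized first row $e_+$ of $W_*$.
- If $z_->0>z_+$, the only unit solution is the normalized second row $e_-$.

By compactness of the unit circle, the direction of every nonzero neuron is within $o(1)$ of $A_{j-1}e_+$ or $A_{j-1}e_-$, uniformly as $\eta\to0$. The inner products of $e_\pm$ with $v_+$ and $v_-$ are nonzero. So, by (11), its preactivation has sign $y_i$ on all examples, or sign $-y_i$ on all examples.

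**Step 4: neurons with the same pattern are parallel.** Neurons with the same pattern have the same gates, and hence exactly the same matrix $F$ in (14). For either pattern, $G$ has eigenvalues $1$ and $\alpha s_*^2/\lambda^2=\theta_0$. By (15), the second singular value of $F$ is less than $1$ when $\eta$ is small. The solutions of $F^\top Fa=a$ therefore form a line.

It follows that neurons with the same pattern have incoming weights that are positive multiples of one another. Since $o=Fa$, their outgoing weights are related by the same multiples. Neurons with $a=0$ have $o=0$.

Let $\bar A_j$ be the frame whose columns are proportional to the incoming norms of the neurons in the two groups. Both groups are nonempty and $\bar A_j=A_j+o(1)$, because $W_j=A_jW_*A_{j-1}^\top+O(\eta^2)$ and $e_+,e_-$ are independent. We have shown that

$$W_j=\bar A_j\bar A_j^\top W_j,\qquad W_{j+1}=W_{j+1}\bar A_j\bar A_j^\top.$$

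Applying this at layers $j-1$ and $j$ gives

$$W_j=\bar A_jB_j\bar A_{j-1}^\top,\qquad B_j=\bar A_j^\top W_j\bar A_{j-1}=W_*+o(1).$$

For small $\eta$ this is assertion 1, with the frames $\bar A_j$. Assertion 2 is Step 3, and assertion 3 follows from (11). ∎

## D Proofs of Theorem 3 and the corollaries

*Proof of Theorem 3.* Lemma 1 and the proof of Lemma 2 give $\gamma^2\le U_{L-1}\le M_\alpha\rho^{-(L-2)}$. This is the upper bound.

For the lower bound, normalize the layers of the given network, and call its output $f$. Replace its last row $a^\top$ by the two rows $\pm a^\top/\sqrt2$. Append $m=L-L_0-1$ copies of $W_*$, followed by the output row $(1,-1)/\sqrt2$. Pad with zeros as needed. All layers have norm one.

A positive example enters the copies of $W_*$ with features $f(x)(1,-\alpha)/\sqrt2$. On vectors $(b_1,-b_2)$ with $b_1,b_2\ge0$, the map $\sigma\circ W_*$ acts on $(b_1,b_2)$ by a nonnegative matrix. This matrix has eigenvector $(1,\tau)$ with eigenvalue $\rho^{-1/2}$. Since $\alpha\ge\tau$, the final output is at least $\rho^{-m/2}f(x)/2$. Negative examples are symmetric. The margin is therefore at least $\gamma_0\rho^{-L/2}/2$. ∎

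*Proof of Corollary 1.* By homogeneity and the AM–GM inequality, a solution of (1) maximizes $\gamma$. Theorem 3 bounds its margin gap. Every feasible point of (1) satisfies the Mangasarian–Fromovitz constraint qualification (Lyu & Li, 2020), so a solution is a KKT point and hence stationary. ∎

*Proof of Corollary 2.* We use the following published facts for these networks and losses. Suppose $n\mathcal R(w(t_0))<\ell(0)$. Then $\tilde\gamma(w(t))$ is nondecreasing for $t\ge t_0$, and every limit point of $w(t)/\|w(t)\|$ is a positive multiple of a KKT point of (1) (Lyu & Li, 2020). Moreover, $w(t)/\|w(t)\|$ converges (Ji & Telgarsky, 2020).

Our hypothesis gives $\tilde\gamma(w(t_0))>0$, which is exactly this condition. Since $\ell^{-1}(n\mathcal R)\le\min_iy_i\nu(x_i;w)$, the AM–GM inequality gives $\gamma\ge\tilde\gamma$. Thus $\Delta\le\Delta_0$ at all later times and in the limit, which is stationary. Theorems 1 and 2 apply.

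Finally, multiply all weights of the network constructed for Theorem 3 by a large common factor. Its smoothed margin tends to its margin, so eventually $\tilde\gamma>\gamma_0\rho^{-L/2}/4$. This strict inequality holds on an open neighbourhood. ∎
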